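# ℓ₁-Regularized Graph Learning under Attractive Gaussian Markov Random Fields Can Need $p\log p$ Samples Despite Irrepresentability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many samples the ℓ₁-regularized, sign-constrained maximum likelihood estimator needs to recover the graph of an attractive Gaussian Markov random field under the irrepresentability condition. Known guarantees depend on the margin $\alpha$ of that condition, the degree $d$, an inverse Hessian norm $K_H$, and the largest row sum $K_\Sigma$ of the covariance matrix. For small $\alpha$, large $d$ and large $K_\Sigma$, we construct attractive models with bounded variances on which every regularization parameter fails unless the sample size is at least of order $\alpha^{-4}d^2K_H^2K_\Sigma^2\log p$. This order is sharp. In particular, order $p\log p$ samples can be necessary when $\alpha$, $d$, $K_H$ and the range of the nonzero precision entries are fixed. With these quantities fixed and bounded variances, we prove that $O(p\log p)$ samples suffice for diagonally dominant attractive models, which include our examples, and that $O(p^{4/3}\log p)$ suffice for all attractive models.**

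## I. Introduction

We study edge recovery in Gaussian Markov random fields whose partial correlations are nonnegative. These models are called attractive, or MTP₂, and are used in statistics and graph signal processing [2], [3], [4]. A standard estimator of the graph maximizes the ℓ₁-penalized likelihood under sign constraints.

Ying, Cardoso and Palomar [1] gave a fast algorithm for this estimator and a recovery guarantee under the irrepresentability condition. Their sample size is $n\ge cd^2\log p$, where $c$ has order $\alpha^{-4}K_H^4K_\Sigma^6$ for bounded variances. The quantity $K_\Sigma$ measures long-range dependence and can grow polynomially with $p$ on graphs of bounded degree. One might hope to remove it, because a greedy method learns attractive models with no such dependence [7].

We show that it cannot be removed. Our contributions are as follows.

- We construct attractive, irrepresentable models on which the estimator needs order $\alpha^{-4}d^2K_H^2K_\Sigma^2\log p$ samples, even if an oracle tunes it after seeing the data. The construction requires $\alpha$ below an absolute constant, $d$ at least of order $\alpha^{-2}$, and $K_\Sigma$ large in terms of the other parameters. In this range the bound is sharp in all four parameters.
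- For diagonally dominant attractive models, with a small fixed margin and sufficiently large fixed bounds on all parameters except $K_\Sigma$, we show that the worst-case sample size has order exactly $p\log p$.
- Under the same bounds without diagonal dominance, we prove that $O(p^{4/3}\log p)$ samples suffice. The best earlier bound known to us gives $O(p^2\log p)$ [6].

Section II gives the background. Section III presents the construction and the theorems, Section IV proves them, and Section V concludes.

*Notations:* For a matrix, $\|\cdot\|$ is the largest absolute entry, $|||\cdot|||$ the largest absolute row sum, and $\|\cdot\|_2$ the operator norm. The symbols $|\cdot|$ and $\le$ act entrywise. The matrix $Y_{\mathcal S}$ keeps the entries of $Y$ in $\mathcal S$ and is zero elsewhere.

## II. Preliminaries and Related Work

### A. Attractive Gaussian Markov Random Fields

Let $\mathcal M^p$ be the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. Their inverses are entrywise nonnegative. The model $\mathcal N(0,\Sigma)$ is attractive if $\Theta=\Sigma^{-1}\in\mathcal M^p$, and diagonally dominant if also $\Theta\mathbf 1\ge0$. Let $\mathcal S=\operatorname{supp}(\Theta)$, including the diagonal.

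Given the sample covariance matrix $S$ of $n$ independent observations, the estimator is
$$X^\star=\arg\min_{X\in\mathcal M^p}\ -\log\det X+\operatorname{tr}(XS)+\lambda\sum_{i\ne j}|X_{ij}|.\tag{1}$$
We say that $\lambda$ *succeeds* if $X^\star$ exists and has support $\mathcal S$. A matrix $X\in\mathcal M^p$ solves (1) if and only if $W=X^{-1}$ satisfies
$$W_{ii}=S_{ii},\qquad W_{ij}\ge S_{ij}-\lambda\ \ (i\neq j),\quad\text{with equality if }X_{ij}\ne0.\tag{2}$$
By strict concavity of $\log\det$, a positive definite $X$ supported on $\mathcal S$ is determined by $(X^{-1})_{\mathcal S}$.

For $n\ge\log p$, Bernstein's inequality gives an absolute constant $C_1$ such that, with probability at least $1-1/p$,
$$\|S-\Sigma\|\le C_1\max_i\Sigma_{ii}\,\sqrt{\log p/n}.\tag{3}$$

### B. Related Work

The guarantee in [1] parallels that of Ravikumar et al. [5] for the graphical lasso. The closest later work is by Graczyk et al. [6]. Apart from a signal strength condition, they allow $\|S-\Sigma\|$ of order $\alpha^2/\min\{dK_\Sigma|||\Theta|||^2,\sum_{i,j}|\Theta_{ij}|\}$. Sufficiency of a quadratic dependence on $K_\Sigma$ is therefore due to them. Theorem 1 below is a mild refinement, included to match our lower bound.

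The classical failures of ℓ₁ methods in graphical models come from violating irrepresentability and persist with infinite data [9], [10], [11]. Our models satisfy the condition. Kelner et al. [7] learn attractive models of bounded degree, with partial correlations on edges bounded below, from $O(\log p)$ samples. They also report experiments in which the graphical lasso needs polynomially many samples. Diagonally dominant models are studied in [4], [8].

## III. Proposed Construction and Theoretical Results

We first describe the main building block and then state the theorems.

### A. Proposed Construction

The block consists of two weakly coupled expanders, each with a nearly singular precision matrix, and two probe vertices $a,b$. Each expander carries a weak common factor, as in the spherical model near its critical point [15]. The probes are wired so that the effect of these factors on the non-edge $(a,b)$ cancels to first order, which is all that irrepresentability tests. The second-order effect remains and rules out recovery.

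Fix a small $\alpha$, a large integer $m$, and an even $N$ that is large in terms of $m$. Put
$$h=(Nm)^{-1/2},\qquad \rho=1-3mh,\qquad x=\tfrac12-\alpha,\qquad w=\tfrac25x.$$

*Expanders.* Take an $m$-regular graph on $N$ vertices with girth at least 5, all of whose adjacency eigenvalues except the largest have modulus at most $3\sqrt m$. Such a graph exists for all large even $N$. Indeed, a random regular graph has the spectral property with probability tending to one [12], [13], and the girth property with probability bounded away from zero [14].

Place copies on sets $V_1,V_2$ and call their edges *base edges*. All matrices in the block are indexed by $V_1\cup V_2\cup\{a,b\}$. Let $P$ have entry $1/m$ on base edges and zero elsewhere. Let the two columns of $J$ be the indicators of $V_1,V_2$, and set
$$\Pi=JJ^\top/N,\qquad B=\rho(P-\Pi),\qquad L_0=(I-B)^{-1}.$$

*Coupling.* Choose $(1+o(1))m^2hN$ vertices of the expander, and join the two copies of each by an edge of weight $1/m$. We show in Section IV-B that the set $\mathcal C$ of endpoints can be chosen with
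$$\sum_{k\in\mathcal C}|[L_0]_{ik}|\le7\quad\text{for all }i.\tag{4}$$

*Probes.* For $r=1,2$, choose disjoint sets $\mathcal T_r,\mathcal A_r,\mathcal B_r\subset V_r\setminus\mathcal C$ of size $m$, with all $6m$ vertices at mutual distance at least 3. Join the probes to their vertices with the following weights.

| | $\mathcal T_1$ | $\mathcal T_2$ | $\mathcal A_1\cup\mathcal A_2$ | $\mathcal B_1\cup\mathcal B_2$ |
|---|---|---|---|---|
| $a$ | $x/m$ | $1/m^2$ | $w/m$ | $0$ |
| $b$ | $1/m^2$ | $x/m$ | $0$ | $w/m$ |

Let $G$ be the symmetric matrix of coupling and probe weights. Its diagonal is zero at $a,b$ and is otherwise chosen to make the rows sum to zero. Define
$$A=\rho P+G,\qquad \Theta_N=I-A.\tag{5}$$
The row sums of $\Theta_N$ are $3mh$ on $V_1\cup V_2$ and $1-9x/5-1/m$ at the probes. Both are positive, so $\Theta_N$ is a diagonally dominant member of $\mathcal M^{2N+2}$.

### B. Theoretical Results

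We use the parameters of [1]. Let $d$ be the largest number of nonzero entries in a row of $\Theta$, let $H=\Sigma\otimes\Sigma$, and set
$$K_\Sigma=|||\Sigma|||,\qquad K_H=|||(H_{\mathcal{SS}})^{-1}|||,\qquad\theta_{\min}=\min_{(i,j)\in\mathcal S}|\Theta_{ij}|.$$

**Assumption 1.** $|||H_{\mathcal S^c\mathcal S}(H_{\mathcal{SS}})^{-1}|||\le1-\alpha$, where $\alpha\in(0,1]$.

**Assumption 2.** $\theta_{\min}\ge(1+\alpha/2)K_H\lambda$.

**Theorem 1.** *Let $\Theta\in\mathcal M^p$ satisfy Assumptions 1 and 2. If $\|S-\Sigma\|\le\alpha\lambda/4$ and $0<\lambda\le\alpha/(12dK_HK_\Sigma)$, then $\lambda$ succeeds.*

For bounded variances, (3) turns this into a sample size of order $\alpha^{-4}d^2K_H^2K_\Sigma^2\log p$, provided Assumption 2 holds at the largest allowed $\lambda$. Our main result is the converse.

**Theorem 2.** *There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $0<\alpha\le\alpha_0$, let $m\ge C\alpha^{-2}$ be an integer, and let $\kappa\ge1$. There are $\theta_0,K_0>0$, depending only on $(\alpha,m,\kappa)$, such that for all $K\ge K_0$ and $p\ge8m\kappa K^2$, some diagonally dominant $\Theta\in\mathcal M^p$ satisfies Assumption 1 and*
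$$d\le5m,\quad K_H\le9\kappa,\quad K_\Sigma\le CK,\quad\theta_{\min}\ge\theta_0,\quad\Sigma_{ii}\le2,\quad\Theta_{ii}\le2\sqrt\kappa.$$
*For this model and each*
$$n\le c\,\alpha^{-4}m^2\kappa^2K^2\log p,\tag{6}$$
*with probability at least $1-2/p$ no $\lambda\ge0$ succeeds.*

Since $\theta_0$ does not depend on $K$, Assumption 2 holds at $\lambda$ of order $\alpha/(m\kappa K)$ once $K$ is large. Theorem 1 then shows that (6) is the correct order for these models.

The lower bound also applies to signed support recovery by the graphical lasso. A graphical lasso solution with the correct signs lies in $\mathcal M^p$ and hence solves (1).

We next ask how large the sample size can be in terms of $p$ alone. For $\beta\ge1$, let $\mathcal F_p(\alpha,\beta)$ consist of all $\Theta\in\mathcal M^p$ that satisfy Assumption 1 and
$$\max\{d,\ K_H,\ 1/\theta_{\min},\ \max_i\Sigma_{ii},\ \max_i\Theta_{ii}\}\le\beta.$$

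**Theorem 3.** *There is $c=c(\alpha,\beta)>0$ such that, for $\Theta\in\mathcal F_p(\alpha,\beta)$ and $\|S-\Sigma\|\le\alpha\lambda/4$, the value $\lambda>0$ succeeds in either of the following cases:*

*(a) $\Theta$ is diagonally dominant and $\lambda\le cp^{-1/2}$;*

*(b) $\lambda\le cp^{-2/3}$.*

Define the worst-case sample size of a class as the least $n$ such that, for each model in the class, some $\lambda$ succeeds with probability at least $1/2$. Apply Theorem 2 with $\kappa=1$ and $K=\sqrt{p/(8m)}$, and combine Theorem 3 with (3). This gives the following.

**Corollary 1.** *Fix $\alpha\le\alpha_0$ and a sufficiently large $\beta$, depending on $\alpha$. As $p\to\infty$, the worst-case sample size of the diagonally dominant members of $\mathcal F_p(\alpha,\beta)$ has order $p\log p$. That of the whole class is $\Omega(p\log p)$ and $O(p^{4/3}\log p)$.*

The method of [7] learns this class from $O(\log p)$ samples, so the lower bound reflects a limitation of estimator (1).

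## IV. Proofs

Since $H\operatorname{vec}(Y)=\operatorname{vec}(\Sigma Y\Sigma)$, the definition of $K_H$ and Assumption 1 amount to
$$\|Y\|\le K_H\|(\Sigma Y\Sigma)_{\mathcal S}\|,\qquad\|(\Sigma Y\Sigma)_{\mathcal S^c}\|\le(1-\alpha)\|(\Sigma Y\Sigma)_{\mathcal S}\|\tag{7}$$
for all $Y$ supported on $\mathcal S$, symmetric or not. For block diagonal $\Theta$, they can be checked block by block.

For symmetric $\Delta$ supported on $\mathcal S$ with $\Theta+\Delta\succ0$, write
$$Z=\Sigma-(\Theta+\Delta)^{-1},\qquad R=\Sigma\Delta\Sigma-Z=\Sigma\Delta Z.\tag{8}$$
The equalities in (2) on $\mathcal S$ read $Z_{\mathcal S}=E$, where
$$E=\big(\Sigma-S+\lambda(\mathbf 1\mathbf 1^\top-I)\big)_{\mathcal S}.$$

### A. Proof of Theorem 1

We use the fixed point form of the primal-dual witness method [5].

**Lemma 1.** *Under Assumption 1, let $r>0$ satisfy $q:=dK_HK_\Sigma r<1$ and $\|E\|+qr/(1-q)\le r$. Then some $\Delta$ as above satisfies $Z_{\mathcal S}=E$ and*
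$$\|\Sigma\Delta\Sigma\|\le r,\qquad\|R\|\le\frac{qr}{1-q},\qquad\|R-\Sigma\Delta\Sigma\Delta\Sigma\|\le\frac{q^2r}{1-q}.$$

*Proof.* For symmetric $F$ supported on $\mathcal S$ with $\|F\|\le r$, define $\Delta$ by $(\Sigma\Delta\Sigma)_{\mathcal S}=F$. By (7), $\|\Sigma\Delta\Sigma\|\le r$ and $|||\Sigma\Delta|||\le q$. Hence $\Theta+t\Delta$ is invertible for $t\in[0,1]$, so $\Theta+\Delta\succ0$.

By (8), $\|R\|\le q(r+\|R\|)$. The continuous map $F\mapsto E+R_{\mathcal S}$ therefore preserves the ball $\|F\|\le r$. Brouwer's theorem gives a fixed point, at which $Z_{\mathcal S}=E$. The last bound follows from $R-\Sigma\Delta\Sigma\Delta\Sigma=-\Sigma\Delta R$. ∎

For Theorem 1, take $r=(1+\alpha/2)\lambda$. Then $q\le\alpha/8$, $qr/(1-q)<\alpha\lambda/4$ and $\|E\|\le(1+\alpha/4)\lambda$. Lemma 1 applies, and
$$\|\Delta\|\le K_H\|E+R_{\mathcal S}\|<K_Hr\le\theta_{\min}.$$
Thus $\Theta+\Delta\in\mathcal M^p$ has support $\mathcal S$. On $\mathcal S^c$, its inverse differs from $S$ by at most $(1-\alpha)r+\alpha\lambda/2<\lambda$. So (2) holds. ∎

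### B. Analysis of One Block

**Lemma 2.** *Fix $\eta\ge1$ and put $\ell_0=4000(2\eta+4)$. There are $\alpha_0,C>0$, depending only on $\eta$, such that the following holds for $\alpha\le\alpha_0$, $m\ge C\alpha^{-2}$ and even $N\ge N_0(\alpha,m)$.*

*(a) $\Theta_N$ satisfies Assumption 1, $d\le5m$, $K_H\le4$, $K_\Sigma\le C\sqrt{N/m}$, $\theta_{\min}\ge m^{-2}$, and $\Sigma_{ii},\Theta_{ii}\le2$.*

*(b) If $\ell_0\alpha h\le\lambda\le2\ell_0\alpha h$ and $\|S-\Sigma\|\le\eta\alpha\lambda$, then $\lambda$ does not succeed.*

*Proof.* Put $\varepsilon=m^{-1/2}$. Constants in $O(\cdot)$ are absolute, and matrix errors are entrywise unless stated otherwise. Terms that tend to zero as $N\to\infty$ with $m$ fixed are absorbed into $O(\varepsilon)$.

*Step 1: the coupling set.* We have $\|B\|_2\le3\varepsilon\le1/2$, and $B^t=\rho^t(P^t-\Pi)$ for $t\ge1$. Thus $|||B^t|||\le\min(2,2^{-t}\sqrt{2N+2})$, which gives $|||L_0|||=O(\log N)$. Each row of $L_0$ has Euclidean norm at most 2 and meets at most one of $V_1,V_2$.

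Select the vertices of the expander independently with probability $\pi=m^2h$, with indicators $\xi_k$. Fix $i$, and put $q_k=|[L_0]_{ik}|/2$ and $s=\log(1/\pi)$. Since $e^{sq_k}-1\le sq_k+q_k^2e^s$ and $\sum q_k^2\le1$,
$$\mathbb E\exp\Big(s\sum q_k\xi_k\Big)\le\exp\Big(s\pi\sum q_k+1\Big).$$
So $\sum q_k\xi_k\le\pi\sum q_k+3=3+o(1)$, except with probability at most $e\pi^3=o(1/N)$. A union bound and the law of large numbers give a selection of the required size satisfying (4).

*Step 2: the covariance matrix.* Let $L=(I-B-G)^{-1}$, so that $\Theta_N=L^{-1}-\rho\Pi$. We have $\|B+G\|_2=O(\varepsilon)$, and the rows of $\Pi$ have Euclidean norm at most $N^{-1/2}$. The Neumann series gives
$$L=I+A+Q,\tag{9}$$
where $Q$ is symmetric with rows of Euclidean norm $O(1/m)$.

By (4) and Cauchy–Schwarz, the rows of $L_0G$ in $V_1\cup V_2$ have absolute sum at most $(2/m)(7+2\sqrt{6m})=O(\varepsilon)$. The probe rows have absolute sum $9x/5+1/m\le0.95$. Since $L=(I-L_0G)^{-1}L_0$, we obtain $|||L|||=O(\log N)$.

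Because $L_0J=J$, the matrix $\tilde U=LJ$ satisfies $\tilde U=J+L_0G\tilde U$. This gives first $\|\tilde U\|\le20$ and then $\tilde U=U+O(\varepsilon)$, where $U$ has rows
$$(1,0)\text{ on }V_1,\qquad(0,1)\text{ on }V_2,\qquad U_a=(x+w,w),\qquad U_b=(w,x+w).$$

Next, $J^\top LJ/N=I+J^\top G\tilde U/N$. The probes contribute $O(1/N)=o(mh)$ to the last term. Summing over the coupling edges therefore gives
$$\rho^{-1}I-\frac{J^\top LJ}{N}=mh\left[\begin{pmatrix}4&-1\\-1&4\end{pmatrix}+O(\varepsilon)\right].$$
By the Woodbury identity and $Nmh^2=1$,
$$\Sigma=L+\Gamma,\qquad\Gamma=h\,\tilde U\big(M+O(\varepsilon)\big)\tilde U^\top,\qquad M=\frac1{15}\begin{pmatrix}4&1\\1&4\end{pmatrix}.\tag{10}$$
In particular, $\|\Gamma\|=O(h)$ and $|||\Gamma|||=O(1/(mh))=O(\sqrt{N/m})$. This proves the bounds on $K_\Sigma$ and $\Sigma_{ii}$. Those on $d$, $\theta_{\min}$ and $\Theta_{ii}$ follow from (5).

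*Step 3: two expansions.* Let $Y$ be supported on $\mathcal S$ with $\|Y\|=O(1)$. Its absolute row sums, absolute column sums and operator norm are $O(m)$. Let $y_r$ be its average over the $Nm$ ordered base edges in $V_r$, and put $D=\operatorname{diag}(y_1,y_2)$. There are $O(N)$ other pairs in $\mathcal S$, so
$$h^2\tilde U^\top Y\tilde U=D+O(\varepsilon).\tag{11}$$

The entries of $A$ are $O(1/m)$. Except for the pair $\{a,b\}$, the closed neighborhoods of two distinct vertices share $O(1)$ vertices. Hence
$$[AY+YA]_{ij}=O(1/m)\quad\text{if }i\ne j\text{ and }\{i,j\}\ne\{a,b\}.\tag{12}$$
For the same reason, each entry of $AYA$ has $O(m)$ nonzero terms and is $O(1/m)$.

The columns of $Y$ and of $Y(A+Q)$ have Euclidean norm $O(\sqrt m)$, and the same holds with $Y^\top$ in place of $Y$. So when $LYL$ is expanded by (9), every term containing $Q$ is $O(\varepsilon)$. Also $LY\Gamma$ and $\Gamma YL$ are $O(hm\log N)=o(1)$. With (10) and (11), we get
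$$\Sigma Y\Sigma=Y+AY+YA+UMDMU^\top+O(\varepsilon).\tag{13}$$

Now expand $\Sigma Y\Sigma Y\Sigma$ by (10). In each term, bound one factor entrywise, choosing a factor $\Gamma$ if there is one. Each remaining factor, together with its adjacent $Y$, has absolute row and column sums $O(m\log N)$ if it is $L$, and $O(1/h)$ if it is $\Gamma$. Thus every term containing $L$ is $o(1/h)$, and (11) gives
$$h\,\Sigma Y\Sigma Y\Sigma=UM(DMD)MU^\top+O(\varepsilon).\tag{14}$$

*Step 4: irrepresentability.* Normalize $\|Y\|=1$ and let $F=(\Sigma Y\Sigma)_{\mathcal S}$. Let $y^\circ$ be the largest absolute off-diagonal entry of $Y$. The rows of $U$ are nonnegative with sum at most 1, so
$$\|UMDMU^\top\|\le\tfrac{17}{225}\|D\|\le y^\circ/13.$$
The off-diagonal entries of (13) on $\mathcal S$, together with (12), give $y^\circ\le\frac{13}{12}\|F\|+O(\varepsilon)$. The diagonal entries then give
$$|Y_{ii}|\le\|F\|+(2+\tfrac1{13})y^\circ+O(\varepsilon)\le\tfrac{13}{4}\|F\|+O(\varepsilon).$$
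Hence $\|F\|\ge1/4$, that is, $K_H\le4$. At non-edges other than $\{a,b\}$, the entries of (13) are at most $(1/12+O(\varepsilon))\|F\|$ in modulus.

For the remaining pair, define the linear functional
$$\mathcal L(T)=T_{ab}-\frac xm\sum_{k\in\mathcal T_1}T_{kb}-\frac xm\sum_{k\in\mathcal T_2}T_{ak}.$$
The probe weights and (12) give $\mathcal L(Y+AY+YA)=O(1/m)$. For a symmetric $2\times2$ matrix $\Psi$ and $\Phi=M\Psi M$,
$$\begin{aligned}\mathcal L(U\Phi U^\top)&=w^2\mathbf 1^\top\Phi\mathbf 1-x^2\Phi_{12}\\&=\frac{4x^2}{225}(\Psi_{11}+\Psi_{22}+2\Psi_{12})-\frac{x^2}{225}(4\Psi_{11}+4\Psi_{22}+17\Psi_{12})\\&=-\frac{x^2}{25}\Psi_{12}.\end{aligned}\tag{15}$$
This vanishes for $\Psi=D$. Therefore
$$\mathcal L(\Sigma Y\Sigma)=O(\varepsilon),\tag{16}$$
and $|[\Sigma Y\Sigma]_{ab}|\le(1-2\alpha+O(\varepsilon))\|F\|\le(1-\alpha)\|F\|$ for $m\ge C\alpha^{-2}$. Applying this to $Y^\top$ handles $(b,a)$. Part (a) follows.

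*Step 5: failure.* Put $\ell=\lambda/h\le2\ell_0\alpha$. For small $\alpha_0$, Lemma 1 applies with $r=2\lambda$ and $q=O(\ell)$. It gives $\Delta=\lambda Y$ with $\|Y\|\le8$. If $\lambda$ succeeds, then $X^\star=\Theta+\Delta$, since both matrices are supported on $\mathcal S$ and their inverses agree there.

Average $Z_{\mathcal S}=E$ over the base edges in $V_r$. By (12), (13) and $\|R\|=O(\ell\lambda)$,
$$y_r+[MDM]_{rr}=1+O(\eta\alpha+\varepsilon+\ell),\qquad r=1,2.$$
Since $|[MDM]_{rr}|\le\|D\|/13$, this forces $y_1,y_2\ge0.9$ for small $\alpha_0$.

Lemma 1 and (14) give
$$R/\lambda=\ell\,UM(DMD)MU^\top+O(\varepsilon+\ell^2).$$
Here $[DMD]_{12}=y_1y_2/15$. By (15) and (16),
$$\frac{\mathcal L(Z)}\lambda=\frac{x^2y_1y_2}{375}\,\ell+O(\varepsilon+\ell^2)\ge\frac{\ell}{4000}-\alpha\ge(2\eta+3)\alpha,$$
provided $\alpha_0$ is small and $C$ is large. On edges, $Z=E\ge(1-\eta\alpha)\lambda$. Consequently
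$$Z_{ab}\ge(1-2\alpha)(1-\eta\alpha)\lambda+(2\eta+3)\alpha\lambda>\lambda+\|S-\Sigma\|.$$
This says $W_{ab}<S_{ab}-\lambda$, contradicting (2). ∎

### C. Proof of Theorem 2

One block excludes one dyadic interval of $\lambda$. We first confine $\lambda$ using small components, and then use blocks of many sizes.

For $0<\gamma\le\alpha/2$ and $\alpha\le1/4$, a *triple* is the model
$$z_1=g_1,\qquad z_2=(1-2\alpha)z_1+g_2,\qquad z_3=\gamma z_1+g_3,$$
where the $g_i$ are independent standard normal variables. It is attractive and diagonally dominant, with $\Sigma_{ii},\Theta_{ii}\le2$ and $\theta_{\min}=\gamma$. For $T=\Sigma Y\Sigma$, the equation $[\Theta T\Theta]_{23}=0$ reads
$$T_{23}=(1-2\alpha)T_{13}+\gamma T_{21}-(1-2\alpha)\gamma T_{11}.$$
So Assumption 1 holds, and $K_H\le|||\Theta|||^2\le9$.

**Lemma 3.** *There are absolute constants $c_1\in(0,1/2]$ and $\eta\ge1$ with the following property. Let $\gamma\le c_1\alpha$ and $p\ge p_0(\gamma)$. Suppose an attractive model has variances at most 2 and at least $p/10$ components that are triples. Put $\nu=\sqrt{\log p/n}$. With probability at least $1-2/p$, every successful $\lambda$ satisfies*
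$$\frac{\nu}{8\alpha}\le\lambda\le2\gamma,\qquad\|S-\Sigma\|\le\eta\alpha\lambda.$$

*Proof.* Let $g,g'$ be independent standard normal vectors of dimension $n'\ge n/2$. Then $g^\top g'$ is distributed as the length of $g$ times an independent standard normal variable. The Paley–Zygmund inequality gives $\mathbb P(g^\top g\ge n'/2)\ge1/12$. Thus $\mathbb P(g^\top g'/n\ge\nu/2)\ge p^{-2/3}$ for large $p$. It follows that

(∗) among at least $p/30$ independent copies of $g^\top g'/n$, one is at least $\nu/2$, except with probability at most $\exp(-p^{1/3}/30)$.

Suppose $\lambda$ succeeds. In each triple, $S_{13}-\lambda=W_{13}\ge0$. By Bernstein's inequality, the average of $S_{13}$ over the triples is at most $2\gamma$, except with probability $e^{-\Omega(p\gamma^2)}$. Hence $\lambda\le2\gamma$.

Between different components, $W_{ij}=0$, so $\lambda\ge S_{ij}$. Pairing the first vertices of different triples and using (∗) gives $\lambda\ge\nu/2$. If $\nu>4\gamma$, no $\lambda$ succeeds and we are done. Otherwise $n\ge\max(2,\log p)$, and (3) gives $\|S-\Sigma\|\le2C_1\nu\le8C_1\gamma$.

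In each triple, $X^\star_{23}=0$ implies $W_{23}=W_{12}W_{13}/W_{11}$. Substituting (2) gives
$$S_{23}-\frac{S_{12}S_{13}}{S_{11}}\le\lambda\,\frac{S_{11}-S_{12}-S_{13}+\lambda}{S_{11}}\le4\alpha\lambda$$
when $c_1$ is small. The left side is $1/n$ times the inner product of the samples of $g_2$ and $g_3$ after projecting out the sample of $g_1$. Applying (∗) with $n'=n-1$ gives $\nu\le8\alpha\lambda$. Take $\eta=\max(1,16C_1)$. For large $p$, the exceptional probabilities sum to at most $2/p$. ∎

We now prove Theorem 2, using Lemma 2 with this $\eta$ and an even $N_0$. Put $N_j=4^jN_0$ and $h_j=(N_jm)^{-1/2}$. Let $j^*$ be the largest $j$ with $N_j\le m\kappa K^2$, which exists when $K_0$ is large.

Let $\Theta$ be block diagonal with blocks $\sqrt\kappa\,\Theta_{N_j}$ for $0\le j\le j^*$. These use at most $4m\kappa K^2\le p/2$ vertices. Fill the rest with triples and at most two isolated vertices of unit variance, taking
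$$\lambda_j=\ell_0\alpha h_j/\sqrt\kappa,\qquad\gamma=\min(c_1\alpha,\lambda_0).$$

Scaling a block by $\sqrt\kappa$ preserves Assumption 1, multiplies $K_H$ by $\kappa$, and divides $\Sigma$ by $\sqrt\kappa$. The stated parameter bounds follow from Lemma 2(a), with $\theta_0=\min(\gamma,m^{-2})$. Enlarge $K_0$ so that $p\ge p_0(\gamma)$.

Work on the event of Lemma 3 and suppose $\lambda$ succeeds. Then $X^\star$ is block diagonal, and each block satisfies (2). After rescaling, Lemma 2(b) excludes $\lambda\in[\lambda_j,2\lambda_j]$ for every $j\le j^*$. These intervals cover $[\lambda_{j^*},2\lambda_0]$, while $\lambda\le2\gamma\le2\lambda_0$. Since $N_{j^*}>m\kappa K^2/4$,
$$\frac1{8\alpha}\sqrt{\frac{\log p}n}\le\lambda<\lambda_{j^*}\le\frac{2\ell_0\alpha}{m\kappa K}.$$
This contradicts (6) with $c=(16\ell_0)^{-2}$. ∎

### D. Proof of Theorem 3

*Part (a).* We show that $K_\Sigma=O(\sqrt p)$. Work in one connected component. Let $T=\Sigma^2$, and let $t=T_{ii}$ be its largest entry, which lies on the diagonal because $T\succ0$. If $i$ is adjacent to every other vertex, the component has at most $\beta$ vertices and $t\le\beta^3$.

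Otherwise there is a path $i,k,j$ with $(j,i)\notin\mathcal S$. The vector $f=t\mathbf 1-Te_i$ is nonnegative and $f_i=0$. Diagonal dominance gives
$$\Theta f=t\Theta\mathbf 1-\Sigma e_i\ge-\beta\mathbf 1.$$
Row $i$ gives $f_k\le\beta^2$, and row $k$ then gives $f_j\le2\beta^4$. By (7) with $Y=I$, we also have $f_j\ge\alpha t$.

In both cases $t\le2\beta^4/\alpha$. By Cauchy–Schwarz, $K_\Sigma\le\beta^2\sqrt{2p/\alpha}$. For small $c$, Assumption 2 holds and Theorem 1 applies. ∎

For part (b), we do not bound the remainder $R$ itself. We show that it is close to a matrix covered by (7). Below, $c_2,C_2,C_3$ depend only on $\beta$.

**Lemma 4.** *Let $\Theta\in\mathcal F_p(\alpha,\beta)$, and let $\Delta,Z$ be as in (8). If $\|Z\|\le\zeta\le c_2p^{-1/3}$, then $\|\Delta\|\le2\beta^4\zeta$, and some $Y$ supported on $\mathcal S$ satisfies*
$$\|Z-\Sigma Y\Sigma\|\le C_2p^{2/3}\zeta^2.$$

*Proof.* Let $X=\Theta+\Delta$. Since $\Delta=\Theta ZX$ and $|||\Theta|||\le\beta^2$, we have $\|\Delta\|\le\beta^2\zeta(\beta^2+\beta\|\Delta\|)$. This proves the first claim. With $\delta=2\beta^5\zeta$, it also gives
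$$|\Delta|\le\delta|\Theta|\le\delta(2\beta I-\Theta).$$
Put $\tau=p^{-1/3}$ and choose $c_2$ so that $2\beta\delta\le\tau/2$. In particular, $X\in\mathcal M^p$.

From $R=\Sigma\Delta X^{-1}\Delta\Sigma$ and $\Delta\Sigma=XZ$, we get
$$R=\Sigma Y_1\Sigma+\tau ZX(X+\tau I)^{-1}Z,\qquad Y_1=\Delta(X+\tau I)^{-1}\Delta.$$
The entries of the second term are at most $\tau p\zeta^2=p^{2/3}\zeta^2$ in modulus.

For the first term, note that $X+\tau I\ge(1+\delta)\Theta+\frac\tau2I$ entrywise. Both sides lie in $\mathcal M^p$, so inversion reverses the inequality. Hence $|Y_1|\le\varphi(\Theta)$ entrywise, where $\varphi(\Theta)$ is the matrix function defined by
$$\varphi(t)=\frac{\delta^2(2\beta-t)^2}{(1+\delta)t+\tau/2}.$$
On $[0,\beta^2]$, which contains the spectrum of $\Theta$, we have $|\varphi'|\le C_3\delta^2\tau^{-2}$.

We now use the classical ground state transform on each connected component. Let $u>0$ be a Perron eigenvector for the smallest eigenvalue $t_0$ of $\Theta$. Let $Y_2$ be diagonal with entries $[Y_1u]_k/u_k$. For every vector $v$,
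$$\begin{aligned}|v^\top(Y_2-Y_1)v|&=\frac12\Big|\sum_{k,l}[Y_1]_{kl}u_ku_l\Big(\frac{v_k}{u_k}-\frac{v_l}{u_l}\Big)^2\Big|\\&\le v^\top\big(\varphi(t_0)I-\varphi(\Theta)\big)v\le C_3\delta^2\tau^{-2}\,v^\top\Theta v.\end{aligned}$$
Thus $\|\Sigma^{1/2}(Y_2-Y_1)\Sigma^{1/2}\|_2\le C_3\delta^2p^{2/3}$, and so $\|\Sigma(Y_2-Y_1)\Sigma\|\le\beta C_3\delta^2p^{2/3}$. Take $Y=\Delta-Y_2$. ∎

*Part (b).* Let $\mathcal I$ be the set of $t\in[0,1]$ for which some $\Delta$ as in (8) satisfies $Z_{\mathcal S}=tE$ and $\|Z\|\le2\lambda$. It contains 0. It is closed because $\Theta+\Delta$ and its inverse stay bounded, by Lemma 4.

For $t\in\mathcal I$, Lemma 4 with $\zeta=2\lambda$ and (7) give
$$\|Z_{\mathcal S^c}\|\le(1-\alpha)(1+\alpha/4)\lambda+8C_2p^{2/3}\lambda^2\le(1-\alpha/2)\lambda\tag{17}$$
when $c$ is small. In particular, $\|Z\|<2\lambda$. The derivative of $\Delta\mapsto Z_{\mathcal S}$ is positive definite, so the inverse function theorem shows that $\mathcal I$ is open in $[0,1]$. Hence $1\in\mathcal I$.

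At $t=1$, we have $\|\Delta\|\le4\beta^4\lambda<\theta_{\min}$ for small $c$. So $\Theta+\Delta\in\mathcal M^p$ has support $\mathcal S$. Finally, (17) and $\|S-\Sigma\|\le\alpha\lambda/4$ give the inequalities in (2). ∎

## V. Conclusions

The factor $K_H^4K_\Sigma^6$ in the recovery guarantee of [1] can be lowered to $K_H^2K_\Sigma^2$. For small margins, large degrees and large $K_\Sigma$, no further improvement is possible, even for diagonally dominant attractive models and oracle tuning. With the other parameters fixed as in Corollary 1, the worst-case sample size for those models has order $p\log p$.

Two questions remain open. Our construction does not cover margins $\alpha$ close to one. Without diagonal dominance, we have only located the worst-case exponent of $p$ in the interval $[1,4/3]$.

## References

[1] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "A fast algorithm for graph learning under attractive Gaussian Markov random fields," in *Asilomar Conference on Signals, Systems, and Computers*, 2021.

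[2] M. Slawski and M. Hein, "Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields," *Linear Algebra and its Applications*, vol. 473, 2015.

[3] S. Lauritzen, C. Uhler, and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," *The Annals of Statistics*, vol. 47, 2019.

[4] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE Journal of Selected Topics in Signal Processing*, vol. 11, 2017.

[5] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing ℓ₁-penalized log-determinant divergence," *Electronic Journal of Statistics*, vol. 5, 2011.

[6] P. Graczyk, B. Kołodziejek, H. Nakashima, and M. Wilczyński, "From graphical lasso to atomic norms: High-dimensional pattern recovery," arXiv:2506.13353.

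[7] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282.

[8] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Adaptive estimation of graphical models under total positivity," arXiv:2210.15471.

[9] N. Meinshausen, "A note on the Lasso for Gaussian graphical model selection," *Statistics & Probability Letters*, vol. 78, 2008.

[10] O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela, "On the inconsistency of ℓ₁-penalised sparse precision matrix estimation," arXiv:1603.02532.

[11] J. Bento and A. Montanari, "Which graphical models are difficult to learn?" arXiv:0910.5761.

[12] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, 2008.

[13] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," *Annales Scientifiques de l'École Normale Supérieure*, vol. 53, 2020.

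[14] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European Journal of Combinatorics*, vol. 1, 1980.

[15] T. H. Berlin and M. Kac, "The spherical model of a ferromagnet," *Physical Review*, vol. 86, 1952.
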